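# What a shared trial saves: minimax budgets of semi-overlapping multi-bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a semi-overlapping multi-bandit (SOMMAB), one trial of an evaluation group returns a reward to every bandit in the group. We ask how much budget this saves when each bandit must find an $\varepsilon$-good arm with its own error probability at most $\delta$. For every overlap structure with $N$ groups and $\sigma$-sub-Gaussian rewards, the minimax budget is within universal constant factors of
$$\frac{2\sigma^2}{\varepsilon^2}\max_{|S|\le N}\sum_g\Big(\sqrt{\log(1+|g\cap S|)}+\sqrt{\log(1/\delta)}\Big)^2,$$
where $S$ ranges over sets of bandits. The formula is asymptotically exact as $\delta\to0$ if, for example, there are many more groups than bandits. With $K$ arms per bandit, groups of size $r\ge2$ and fixed $\delta$, overlap saves a factor of order $r/\log\min(r,K)$. When $r\gg K$ we also find the sharp constant, and no adaptive strategy beats uniform sampling to first order. Finally, we determine the order of the minimax average simple regret.

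## 1 Introduction

In *best arm identification* (BAI), a forecaster spends a budget of trials and then recommends one of several options (Audibert et al., 2010). In the *multi-bandit* problem of Gabillon et al. (2011), $M$ such problems draw on one budget.

**Semi-overlapping arms.** Antos et al. (2025) observed that a trial often serves several bandits. Training a model on $r$ tasks, for instance, tells each task how useful the other $r-1$ are to it. They model this by *evaluation groups*, whose arms are pulled together but have different reward distributions. Their error exponent grows linearly with the group size $r$.

**Guarantees for each bandit.** Both papers measure performance by the average simple regret, the average error probability or the maximum error probability. None of these requires all bandits to be right at once. The analyses nevertheless use a union bound over all arms of all bandits, which hides any logarithmic cost of sharing.

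There is a reason to expect such a cost. An adaptive strategy saves trials by abandoning arms, but it can abandon a group only when *every* member is ready to. In a large group, some member will have seen promising rewards by chance. Our question is therefore:

*For a given overlap structure, how many trials are needed to give each bandit a reliable recommendation, and how much does adaptive sampling still help?*

We answer this in the minimax sense. At fixed confidence, a group with $d$ members costs about $\log(1+d)$ times as much as an unshared arm, with the proviso that at most $N$ bandits are counted in the whole problem. The lower bound holds for all adaptive strategies, and a polynomial-time algorithm attains the upper bound.

Section 2 reviews related work, Section 3 defines the problem, and Section 4 gives the algorithm. Section 5 states and proves the bounds, and Section 6 applies them to support network learning. Sections 7 and 8 conclude. The lemmata are proved in the Appendix.

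## 2 Related work

**Finding an $\varepsilon$-good arm.** For one bandit, Median Elimination removes the $\log K$ term paid by uniform sampling (Even-Dar et al., 2006), and it is optimal up to a constant (Mannor and Tsitsiklis, 2004). For rewards in $[0,1]$ and many arms, Hassidim et al. (2020) reach the budget $\frac{K}{2\varepsilon^2}\log\frac1\delta$ and give a matching lower bound for elimination algorithms. We take from them the plan of spending almost the whole budget on a first screening. Wang (2026) studies irreversible shortlists across related bandits, with one reward per trial.

**Multi-bandits and overlap.** Gabillon et al. (2011) and Bubeck et al. (2013) give gap-dependent bounds without overlap. In Scarlett et al. (2019), a shared arm has one distribution common to all its bandits. The closest work is that of Antos et al. (2025), which we compare with ours in Example 8.

**Vector rewards.** If every group contains every bandit, a SOMMAB is a multi-objective bandit. Chen et al. (2025) study its instance-dependent fixed-confidence complexity as $\delta\to0$ with the instance fixed. The cost studied here is of lower order in that limit. The finite-time bounds of Xue et al. (2026) control the joint error and carry a factor $\log(MK/\delta)$. We know of no earlier minimax characterization for general overlap structures.

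**Techniques.** We use the potential function of Rosenthal (1973) and a truncated second moment argument, as in sparse detection (Ingster, 1997). The function $U$ in Theorem 6 inverts the classical error exponent of orthogonal signalling, and our analysis of uniform sampling is Gallager's (1968).

## 3 Multi-Bandit Problem Setup

**Definition 1.** An *overlap structure* consists of bandits $m\in[M]$ and $N$ evaluation groups that partition their arms. A group contains at most one arm of each bandit, and an unshared arm is a group of size one. We write $m\in g$ if bandit $m$ has an arm in group $g$, and denote that arm by $(m,g)$. Every bandit has at least two arms.

The structure is *$(r,K)$-regular* if every group has $r$ members and every bandit has $K$ arms. In that case $N=MK/r$, and we put $\kappa=\min(r,K)$.

A pull of $g$ costs one unit and returns a reward for every $m\in g$. Pulls are independent, and pulls of the same group are identically distributed. The rewards within one pull may be arbitrarily dependent. The reward $X$ of arm $(m,g)$ has mean $\mu_{mg}$ and satisfies $\mathbb Ee^{\theta(X-\mu_{mg})}\le e^{\sigma^2\theta^2/2}$ for all real $\theta$. Rewards in $[0,b]$ satisfy this with $\sigma=b/2$. Means may be tied.

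After at most $n$ adaptively chosen pulls, the forecaster recommends an arm $J_m$ to each bandit. Let $\mu_m^*=\max_{g\ni m}\mu_{mg}$. We use the measures
$$\ell_\varepsilon(n)=\max_m\mathbb P(\mu_m^*-\mu_{mJ_m}\ge\varepsilon),\qquad \operatorname{reg}(n)=\frac1M\sum_m\mathbb E(\mu_m^*-\mu_{mJ_m}).$$
If all gaps are at least $\varepsilon$, then $\ell_\varepsilon(n)$ is the maximum error probability $\ell(n)$ of Antos et al. The *minimax budget* $n^*=n^*(\varepsilon,\delta)$ is the least $n$ for which some strategy has $\ell_\varepsilon(n)\le\delta$ on every instance with the given structure.

Put $n_0=2\sigma^2/\varepsilon^2$ and $L=\log(1/\delta)$, and define
$$\Phi=\max_{S\subseteq[M],\ |S|\le N}\ \sum_g\Big(\sqrt{\log(1+|g\cap S|)}+\sqrt L\Big)^2,\qquad \lambda=\frac{\min(M,N)\,L}{\Phi}.$$
Since $\Phi\ge NL$, we have $\lambda\le\min(1,M/N)$. The letters $c,C$ denote positive universal constants whose values may change. We write $\asymp$ for equality up to such constants, and $\sim$ when a ratio tends to one.

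## 4 The Screen-and-Halve Algorithm

The algorithm screens every group once, after which each bandit selects from a shortlist. It can afford separate follow-up trials for about $N$ bandits. All other bandits must have shortlists of bounded length, so that one common batch serves them. The first lemma chooses the split.

**Lemma 2.** *One can find in polynomial time a set $S\subseteq[M]$ with $|S|\le N$, equal to $[M]$ if $M\le N$, such that*
$$d_g=|g\cap S|,\qquad W_m=\sum_{g\ni m}\frac1{1+d_g}$$
*satisfy $\sum_{m\in S}W_m\le N$, and $W_m<2$ for all $m\notin S$.*

The follow-up is a version of Median Elimination, which we call Halve$(s)$. In round $j=1,2,\dots$, it takes $sj^5$ fresh samples of each remaining arm and keeps the empirically better half, rounded up. It stops when one arm remains. The *loss* of a selection is the largest mean before it minus the largest mean after it. The next lemma is standard (Even-Dar et al., 2006; see also Wang, 2026).

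**Lemma 3.** *(a) If $k$ arms are sampled $T$ times each and the $k'$ empirically best are kept, then*
$$\mathbb P(\text{loss}>x)\le(1+k/k')\,e^{-Tx^2/(8\sigma^2)}.$$
*(b) On $k$ arms, Halve$(s)$ uses at most $C_0ks$ samples, where $C_0$ is universal, and $\mathbb P(\text{loss}\ge x)\le4e^{-sx^2/(32\sigma^2)}$.*

> **Screen-and-Halve.** Parameters: $\varepsilon$, $\delta$ and $\eta\in(0,1/2]$.
>
> 1. Compute $S,d_g,W_m$ by Lemma 2. Set $L'=\log(6/\delta)$, $\xi=e^{-2\eta^2L'}$ and $s=\lceil16n_0L'/\eta^2\rceil$.
> 2. Pull each group $g$ exactly $T_g=\big\lceil n_0(1-\eta)^{-2}\big(\sqrt{\log(1+d_g)}+(1+2\eta)\sqrt{L'}\big)^2\big\rceil$ times.
> 3. From the empirical means, compute $B_{mg}=\widehat\mu_{mg}+\sigma\sqrt{2L'/T_g}$.
> 4. For each bandit $m$, shortlist the $k_m=\lceil e\xi W_m+\eta^{-2}\rceil$ arms with the largest $B_{mg}$, or all its arms if it has fewer.
> 5. For each $m\in S$, run Halve$(s)$ on its shortlist with fresh pulls.
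> 6. If $M>N$, pull every group $\lceil3C_0s/\eta^2\rceil$ more times. Each $m\notin S$ runs Halve$(s)$ on its shortlist, reading its samples from this batch.

For $m\notin S$ we have $k_m\le2e+1+\eta^{-2}\le3\eta^{-2}$, so the common batch is large enough.

## 5 Minimax bounds

We first record what the single-bandit results of Even-Dar et al. (2006) give.

**Proposition 4.** *For an $(r,K)$-regular structure, $\varepsilon\le\sigma$ and $\delta\le1/100$, uniform sampling gives $n^*\le Cn_0N(\log K+L)$. Separate runs of Median Elimination give $n^*\le Cn_0NrL$.*

Neither bound has the right order in general. Our main result covers every structure.

**Theorem 5.** *For every overlap structure, $0<\varepsilon\le\sigma$ and $0<\delta\le1/100$,*
$$\max\Big\{c,\ 1-C\sqrt{\tfrac{\log L}{L}}\Big\}\ \le\ \frac{n^*}{n_0\Phi}\ \le\ 1+C\sqrt{\tfrac{\log L}{L}}+C\lambda^{1/5}.$$
*Screen-and-Halve attains the upper bound. The lower bound holds already for independent Gaussian rewards.*

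Thus $n^*\asymp n_0\Phi$ always. Moreover, $n^*\sim n_0\Phi$ whenever $\delta\to0$ and either $M/N\to0$ or $NL/\Phi\to0$. For regular structures we also find the sharp constant when $M/N\to\infty$.

**Theorem 6.** *Consider any sequence of $(r,K)$-regular problems with $\varepsilon\le\sigma$ and $\delta\to0$.*

*(i) If $r/K\to0$, then $n^*\sim n_0N\big(\sqrt{\log r}+\sqrt L\big)^2$.*

*(ii) If $r/K\to\infty$, then $n^*\sim n_0N\,U(\log K,L)$, where*
$$U(R,L)=\begin{cases}(\sqrt R+\sqrt L)^2,&L\le R,\\ 2(R+L),&L\ge R.\end{cases}$$
*This budget is attained by sampling uniformly and recommending the empirically best arms.*

*(iii) In all cases, the ratio of $n^*$ to $n_0N(\sqrt{\log\kappa}+\sqrt L)^2$ lies between $1-o(1)$ and $2+o(1)$. It tends to $1$ if $L\le\log K$.*

**Theorem 7.** *For every $(r,K)$-regular structure and $n\ge CN$,*
$$\inf_{\text{strategies}}\ \sup_{\text{instances}}\ \operatorname{reg}(n)\ \asymp\ \sigma\sqrt{\frac{MK\log(1+\min(r,K))}{rn}}.$$

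**Example 8 (Comparison).** For rewards in $[0,b]$ and groups of size at least $r$, Antos et al. (2025) state
$$\ell(n)<2MKn\exp\Big(-\frac{rn-MK+1}{41H-36}\Big),$$
where $H$ is the sum of $b^2/\Delta^2$ over the gaps $\Delta$ of all arms. Take a regular structure with $r\ll K$ and all gaps equal to $\varepsilon$. In units of $Nb^2/\varepsilon^2$, their bound requires a budget of about $41\log(2MKn/\delta)$. Theorem 6(i) requires about $\frac12(\sqrt{\log r}+\sqrt L)^2\le\log(r/\delta)$, with no $M$, $K$ or $n$ in the logarithm.

We compare on equal gaps because the factor $r$ in the displayed bound cannot hold for arbitrary gaps. Take a two-armed Bernoulli bandit with gap $\Delta\ll b/\sqrt M$, and add $M-1$ bandits with constant rewards $0$ and $b$ to its two groups. This adds no information and barely changes $H$, yet it would multiply the exponent by $M$. We do not use that bound.

**Remark 9 (The role of $S$).** Large groups and long candidate lists do not by themselves force a logarithmic cost. Take $M=k^3$ bandits, $k$ groups containing all of them, and $k^2$ further groups of size $k$ that partition them. Every group has at least $k$ members and every bandit has $k+1$ arms. For $|S|\le N$, however, $\sum_g\log(1+|g\cap S|)\le N+k\log(1+N)$. Hence $n^*\asymp n_0NL$.

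**Remark 10 (Bounded rewards).** The lower bounds on $n^*$ use correctness only for bandits whose means all lie in $\{0,\varepsilon\}$ or all lie in $\{-\varepsilon,0\}$. Replacing each Gaussian reward $X$ by $b\,\mathbf 1\{X>0\}$ therefore transfers them to rewards in $[0,b]$, with $\sigma=b/2$. As the tolerance tends to zero, the transfer loses a factor $\pi/2+o(1)$.

In the proofs we rescale so that $\sigma=1$.

### Proof of Theorem 5

**Step 1: correctness of the algorithm.** Fix $m$. Call arm $(m,g)$ *inflated* if $B_{mg}\ge\mu_{mg}+(1-\eta)\varepsilon$. By the sub-Gaussian tail bound, this has probability at most
$$\exp\Big(-\big((1-\eta)\sqrt{T_g/n_0}-\sqrt{L'}\big)^2\Big)\le\exp\Big(-\big(\sqrt{\log(1+d_g)}+2\eta\sqrt{L'}\big)^2\Big)\le\frac{\xi^2}{1+d_g}.$$
The arms of $m$ lie in different groups, so these events are independent. The probability that at least $k_m$ of them occur is at most
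$$\frac{(\xi^2W_m)^{k_m}}{k_m!}\le\Big(\frac{e\xi^2W_m}{k_m}\Big)^{k_m}\le\xi^{k_m}\le e^{-L'}.$$
A fixed best arm of $m$ has index below $\mu_m^*$ with probability at most $e^{-L'}$.

Suppose neither event occurs. If that best arm is not shortlisted, the shortlist contains an arm that is not inflated and has index at least $\mu_m^*$. So in either case it contains an arm with mean greater than $\mu_m^*-(1-\eta)\varepsilon$. By Lemma 3(b), Halve$(s)$ loses $\eta\varepsilon$ or more with probability at most $4e^{-L'}$. Hence $\ell_\varepsilon\le6e^{-L'}=\delta$.

**Step 2: its budget.** Since $N\le\Phi/L$ and $n_0\ge2$, screening costs at most
$$N+n_0\frac{(1+2\eta)^2}{(1-\eta)^2}\frac{L'}{L}\Phi\le n_0\Phi\,(1+C\eta+C/L).$$
Lemma 2 gives $\sum_{m\in S}k_m\le e\xi N+2\eta^{-2}\min(M,N)$. The common batch is drawn only when $\min(M,N)=N$. So the follow-up costs at most
$$Cs\big(\xi N+\eta^{-2}\min(M,N)\big)\le Cn_0\Phi\,\big(\eta^{-2}\xi+\eta^{-4}\lambda\big).$$
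Let $\eta_0=\max\{\sqrt{\log L/L},\lambda^{1/5}\}$ and choose $\eta=\min(\eta_0,1/2)$. If $\eta_0\le1/2$, then $\eta^{-2}\xi\le1/L$ and $\eta^{-4}\lambda\le\lambda^{1/5}$. Otherwise the total is at most $Cn_0\Phi$. The upper bound follows in both cases.

**Step 3: the pulls that one group needs.** From now on, rewards are independent unit-variance Gaussians, drawn in advance as one infinite sequence per arm. Let $T_g$ be the final number of pulls of $g$ by an arbitrary strategy. The event $\{T_g\le T\}$, and the recommendations on that event, do not depend on the rewards of $g$ after its $T$-th pull.

Put $u_g=\sqrt{T_g/n_0}$, so that $\sum_gu_g^2\le n/n_0$. Let $G(x)=\pi^{-1/2}\int_x^\infty e^{-z^2}dz$ be the tail function of $\mathcal N(0,1/2)$. For $x\ge0$,
$$e^{-(x+1)^2}<G(x)\le e^{-x^2}.\tag{1}$$
The left inequality holds because Jensen's inequality on $[x,x+1]$ gives $G(x)\ge\pi^{-1/2}e^{-x^2-x-1/3}$.

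The next lemma contains the cost of sharing. It shows that a strategy can stop pulling a large group early only if it often recommends that group, or often errs when that group is best.

**Lemma 11.** *Under a law $Q$, let the mean vectors of the bandits be independent, each equal to zero with the same probability $p\ge1/2$. Let $Q_{mg}$ be the law in which bandit $m$ instead has mean $\varepsilon$ at $g$ and $0$ elsewhere. Fix $g$ and a set $D$ of $d\ge1$ of its members, and put*
$$\delta_g=\frac1d\sum_{m\in D}Q_{mg}(J_m\ne g),\qquad w_g=\sum_{m\in D}Q(J_m=g).$$
*Then for all $x,y\ge0$,*
$$Q(u_g\le x+y)\le\frac{8\delta_g}{G(y)}+\frac{8(1+w_g)}{d\,G(x)}.$$

Let $P_0$ be the law under which all means are zero.

**Lemma 12.** *Suppose $\ell_\varepsilon(n)\le\delta$ on all Gaussian instances. If $a,y\ge0$ and $G(a+y)>\delta$, then $P_0(u_g\le y)\le2G(a)$ for every $g$.*

**Step 4: summing over groups.** Take a strategy with $\ell_\varepsilon(n)\le\delta$ on all Gaussian instances, and a set $S$ attaining $\Phi$. We use Lemma 11 with $Q=P_0$ and $D=g\cap S$, so $\delta_g\le\delta$. Write $d_g=|g\cap S|$, and set $w_g=0$ if $d_g=0$. Each bandit makes one recommendation, so
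$$\sum_gw_g=|S|\le N.$$
For $\gamma\in(0,1)$, put $a=\sqrt{\log(1/\gamma)}$ and
$$x_g=\big(\sqrt{\log(1+d_g)}-2-a-\sqrt{w_g}\big)_+.$$
If $x_g>0$, then $d_g\ge1$ and $x_g+1\le\sqrt{\log d_g}-\sqrt{\log((1+w_g)/\gamma)}$. By (1),
$$G(x_g)\ge\frac{1+w_g}{\gamma d_g}.\tag{2}$$

First let $L\ge L_0$, a sufficiently large universal constant. Take $\gamma=1/L$ and $y=\sqrt L-1-a\ge0$. By (1), $G(y)\ge\delta/\gamma$, $G(a+y)>\delta$ and $G(a)\le\gamma$. Apply Lemma 11 and (2) if $x_g>0$, and Lemma 12 otherwise. In both cases $P_0(u_g\le x_g+y)\le16\gamma$, and therefore
$$\frac n{n_0}\ge\Big(1-\frac{16}L\Big)\sum_g(x_g+y)^2.$$
By the triangle inequality in $\mathbb R^N$ and $N\le\Phi/L$,
$$\Big(\sum_g(x_g+y)^2\Big)^{1/2}\ge\sqrt\Phi-(3+2a)\sqrt N-\Big(\sum_gw_g\Big)^{1/2}\ge\sqrt\Phi\,\Big(1-\frac{4+2\sqrt{\log L}}{\sqrt L}\Big).$$
This proves the lower bound for $L\ge L_0$.

For $L<L_0$, after enlarging $C$, only the bound by $c$ remains. Since $G(3/2)>1/100$ and $2G(1)<1/2$, Lemma 12 with $a=1$ and $y=1/2$ gives $n/n_0\ge N/8$.

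Now take $\gamma=1/32$ and $y=0$. When $x_g>0$, Lemma 11 and (2) give $P_0(u_g\le x_g)\le16\delta+1/4<1/2$. Thus $n/n_0\ge\frac12\sum_gx_g^2$. Since $\Phi\le C(\sum_gx_g^2+N)$ for $L<L_0$, the proof is complete. ∎

### Proof of Theorem 6

**Step 1: the value of $\Phi$.** We claim that
$$\sqrt{\Phi/N}\ge\sqrt{\log(1+\kappa)}+\sqrt L-\sqrt2.\tag{3}$$
If $r\le K$, then $M\le N$ and $\Phi=N(\sqrt{\log(1+r)}+\sqrt L)^2$. Since $\lambda\le r/K$, Theorem 5 then also proves (i).

If $r>K$, take $S$ from Lemma 2. Then
$$r\sum_g\frac1{1+d_g}=\sum_mW_m\le N+2M\le3M,$$
so the average of $(1+K)/(1+d_g)$ over groups is at most $3(1+K)/K\le9/2$. Also,
$$\big(\sqrt{\log(1+K)}-\sqrt{\log(1+d_g)}\big)_+^2\le\Big(\log\frac{1+K}{1+d_g}\Big)_+\le\frac{1+K}{e(1+d_g)}.$$
The right side has average below $2$, and the triangle inequality gives (3).

**Step 2: uniform sampling.** Pull every group $T$ times, and put $t=T/n_0$ and $R=\log K$. In a given bandit, let $Z_0=\sqrt{T/2}\,(\mu-\widehat\mu)$ for one best arm, and $Z_g=\sqrt{T/2}\,(\widehat\mu-\mu)$ for each other arm $g$. These variables are independent and satisfy $\mathbb Ee^{\theta Z}\le e^{\theta^2/4}$.

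An error requires $Z_0+Z_g\ge\sqrt t$ for some $g$. For $\alpha\in(0,1]$ and $\theta=2\sqrt t/(1+\alpha)$, its probability is therefore at most
$$\mathbb E\Big(\sum_ge^{\theta(Z_0+Z_g-\sqrt t)}\Big)^\alpha\le\exp\Big(\alpha R+\frac{\alpha(1+\alpha)\theta^2}4-\alpha\theta\sqrt t\Big)=\exp\Big(\alpha R-\frac{\alpha t}{1+\alpha}\Big),$$
by Jensen's inequality. With $\alpha=\min(1,\sqrt{L/R})$, this is at most $\delta$ once $t\ge U(R,L)$. This is the upper bound in (ii).

The lower bound in (iii) follows from Theorem 5 and (3). For its upper bounds, pass to a subsequence on which either $r/K\to0$ or $\log K=\log\kappa+O(1)$. Use (i) in the first case and uniform sampling in the second.

It remains to prove the lower bound in (ii), and by (iii) we may assume $L\ge R$. Take an optimal strategy, with $n=n^*$, and put $\bar T=n/N$. By (iii), $\bar T/n_0\to\infty$ and $\bar T/n_0\ge(1-o(1))4R$. Fix $\eta\in(0,1)$ and set
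$$T'=\lceil(1+\eta)^2\bar T\rceil,\qquad t'=T'/n_0,\qquad\omega=\frac{\eta}{1+\eta},\qquad K_0=\frac2\omega.$$
Eventually $t'\ge4(1+\eta)R$. Below, $c_1,C_1>0$ depend only on $\eta$.

**Step 3: one allocation cannot favour the contenders of all bandits.** Under a law $Q$, let each bandit independently choose a uniform ordered pair $(i_m,j_m)$ of distinct arms. These two arms have mean $\varepsilon/2$, and its other arms have mean $0$.

Round each $T_g$ up to a multiple $\tau_g$ of $\eta\bar T$. Then $\sum_g\tau_g\le(1+\eta)n$, so there are at most $2^{(2+1/\eta)N}$ possible vectors $\tau$. Call a pair $(i,j)$ *cheap* if
$$\tau_i+\tau_j\le2T'\quad(\text{when }K<K_0),\qquad\max(\tau_i,\tau_j)\le T'\quad(\text{when }K\ge K_0).$$

For each fixed $\tau$, the expected fraction of bandits with a cheap pair is at least $\omega^2/2$. To see this, note that a uniform arm of a uniform bandit lies in a uniform group.

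- If $K<K_0$, Markov's inequality gives the lower bound $\omega$.
- If $K\ge K_0$, let $q_m$ count the arms of $m$ with $\tau_g\le T'$. By Markov's inequality, the average of $q_m$ is at least $\omega K\ge2$. By convexity, the average of $q_m(q_m-1)/(K(K-1))$ is at least $\omega^2/2$.

By Hoeffding's inequality and a union bound, the fraction is at least $\omega^2/4$ for *all* vectors $\tau$ simultaneously, except with probability at most
$$2^{(2+1/\eta)N}e^{-M\omega^4/8}.$$
This tends to zero because $M/N=r/K\to\infty$. Eventually, therefore, some bandit $m$ has a cheap pair for the realized allocation with probability at least $\omega^2/8$. The order of the pair does not affect the rewards, so with probability at least $\omega^2/16$ the pair is cheap and $J_m\ne i_m$.

Let $Q^{ij}$ be $Q$ conditioned on $(i_m,j_m)=(i,j)$. For a cheap pair, the number of possible values of $(\tau_i,\tau_j)$ is bounded in terms of $\eta$. Hence there are integers $a_1,a_2\ge0$ with $a_1+a_2\le2T'$ such that the events
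$$E_{ij}=\{T_i\le a_1,\ T_j\le a_2,\ J_m\ne i\}$$
satisfy
$$\frac1{K(K-1)}\sum_{i\ne j}Q^{ij}(E_{ij})\ge c_1.\tag{4}$$
When $K\ge K_0$ we take $a_1=a_2=T'$.

**Step 4: change of measure.** If $K<K_0$, let $F_{ij}$ be the whole sample space. Otherwise, let $F_{ij}$ be the event that, among the arms of $m$ other than $i$, arm $j$ has the strictly largest sum of its first $T'$ rewards. For fixed $i$, every outcome lies in at most $K_0$ of these events. With $z=\frac12\sqrt{t'/(1+\eta/2)}$, (1) gives
$$Q^{ij}(F_{ij}^c)\le Ke^{-z^2}+e^{-(\sqrt{t'}/2-z)^2}\to0,$$
because $t'\ge4(1+\eta)R$ and $t'\to\infty$.

Let $P^i$ agree with $Q$ on the other bandits, and give bandit $m$ mean $\varepsilon$ at $i$ and $0$ elsewhere. The event $E_{ij}\cap F_{ij}$ involves only the first $a_1$ rewards of $(m,i)$ and the first $a_2$ rewards of $(m,j)$. All other arms have the same law under $P^i$ and $Q^{ij}$. The corresponding log-likelihood ratio of $P^i$ to $Q^{ij}$ has law $\mathcal N(-I,2I)$ under $Q^{ij}$, where
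$$I=(a_1+a_2)\varepsilon^2/8\le t'/2.$$
By Chebyshev's inequality, it is at least $-I-C_1\sqrt I$ except with probability $c_1/4$. Together with (4), this eventually gives
$$K_0\delta\ge\frac1K\sum_i\sum_{j\ne i}P^i(E_{ij}\cap F_{ij})\ge(K-1)\frac{c_1}2e^{-I-C_1\sqrt I}.$$
Thus $I\ge(1-o(1))(R+L)$, and so $t'\ge(1-o(1))\,2(R+L)$. Letting $\eta\to0$ proves (ii). ∎

### Proof of Theorem 7

**Step 1: upper bound.** If $r\ge K$, sample uniformly and integrate the bound of Lemma 3(a) with $k'=1$.

If $r<K$, pull each group $\lfloor n/(2N)\rfloor$ times and keep $k'=\lceil K/r\rceil$ arms per bandit. By Lemma 3(a), the expected loss is at most $C\sqrt{N\log(1+r)/n}$. At most $2N$ arms remain in total. The rest of the budget therefore allows every bandit to run Halve$(s)$ with $s=\lfloor n/(4C_0N)\rfloor$. By Lemma 3(b), this adds an expected loss of at most $C\sqrt{N/n}$.

**Step 2: lower bound.** Under $Q$, let each bandit independently have all means zero with probability $1/2$. Otherwise, let it have mean $\varepsilon$ at one uniform arm and $0$ elsewhere. Let $\bar\delta$ be the average of $Q_{mg}(J_m\ne g)$ over all arms. The Bayes average regret is $\varepsilon\bar\delta/2$.

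Apply Lemma 11 with $D=g$ and $y=0$, and average over $g$. The average of $w_g$ is $M/N=r/K$, so
$$\frac1N\sum_gQ(u_g\le x)\le16\bar\delta+\frac{16}{\kappa\,G(x)}.$$
Suppose $\kappa$ exceeds a sufficiently large universal constant, and choose $x=\frac12\sqrt{\log\kappa}$ and $\varepsilon=x\sqrt{N/n}$. The average of $u_g^2$ is at most $x^2/2$, so the left side is at least $1/2$. By (1), the last term is at most $1/4$. Hence $\bar\delta\ge1/64$.

For bounded $\kappa$, let $Q_{m0}$ be $Q$ conditioned on bandit $m$ having all means zero. The Kullback–Leibler divergence of the observed history under $Q_{m0}$ relative to $Q_{mg}$ is at most $\varepsilon^2\mathbb E_{Q_{m0}}T_g/2\le\varepsilon^2\mathbb E_QT_g$. Pinsker's inequality, averaged over arms, gives
$$1-\bar\delta\le1/K+\varepsilon\sqrt{n/(2N)}.$$
Choosing $\varepsilon=\sqrt{N/(8n)}$ yields $\bar\delta\ge1/4$. ∎

## 6 Applications to sequential support network learning

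In the support network problem of Antos et al. (2025), the bandits are tasks, clients or agents, and an arm is a candidate set of donors. A group consists of a recipient together with its donors. If every entity may also be trialled alone, then $N\ge M$ and $S=[M]$ attains $\Phi$. Theorem 5 then gives each candidate coalition a cost that depends only on its size.

**Corollary 13.** *Suppose the empty donor set is a candidate for every entity, $\varepsilon\le\sigma$ and $\delta\le1/100$. Then*
$$n^*\asymp\frac{\sigma^2}{\varepsilon^2}\sum_g\log\frac{1+|g|}{\delta}.$$
*If also $\delta\to0$ and $M/N\to0$, then $n^*\sim n_0\sum_g\big(\sqrt{\log|g|}+\sqrt L\big)^2$.*

Theorem 6 covers two common ways of building candidate lists. In both, let $M\to\infty$ and $\delta\to0$.

- **All pairs.** Here $r=2$ and $K=M-1$, so $n^*\sim n_0\binom M2L$. Sharing halves the budget.
- **Leave one entity out.** Here $r=K=M-1$ and $N=M$. If $L=o(\log M)$, then $n^*\sim n_0M\log M$. Each trial returns $M-1$ rewards, but the saving over unshared trials is asymptotic to $ML/\log M$.

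## 7 Discussion and Conclusion

For regular structures, overlap reduces the minimax budget by a factor of order
$$\frac{r\log(1/\delta)}{\log(1/\delta)+\log\min(r,K)}.$$
When $r\ll K$ and $\delta\to0$, the factor is asymptotic to $r/(1+\sqrt{\log r/L})^2$. In that regime the full saving $r$ is obtained exactly when $\log r=o(\log(1/\delta))$.

The logarithm is not an artifact of a union bound, since it is present when each bandit is judged separately. It arises because the bandits share one allocation. When they greatly outnumber the groups, that allocation cannot respond to all of them, and uniform sampling is minimax optimal to first order. Adaptive methods can still do much better on favourable instances.

## 8 Future Work

- **The remaining constants.** For regular structures with $r\asymp K$ and $L>\log K$, we determine $n^*$ only within a factor $2+o(1)$. For irregular structures with $\lambda$ bounded away from zero, and for the regret, we determine only the order. The factor $\pi/2$ in Remark 10 also remains to be closed.
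- **Gap-dependent bounds.** A natural next step is a bound on $\ell(n)$ that adapts to unequal gaps and pays only the logarithmic cost identified here.
- **Intersecting groups.** If one arm can be observed through several groups, the forecaster must also choose how to cover the arms.

## Appendix A. Proofs of the Lemmata

**Proof of Lemma 2.** For any $S$, we have $\sum_{m\in S}W_m=\sum_gd_g/(1+d_g)\le N$. So $S=[M]$ works if $M\le N$. Otherwise, start from $S=\emptyset$ and make either of the following moves while one is available:

- add a bandit $m\notin S$ with $\sum_{g\ni m}1/(1+d_g)\ge2$;
- remove a bandit $m\in S$ with $\sum_{g\ni m}1/d_g<1$.

Each move increases the potential $\sum_g\sum_{i=1}^{d_g}1/i-\frac32|S|$ by at least $1/2$. The potential starts at $0$ and never exceeds $N(1+\log M)$, so there are at most $2N(1+\log M)$ moves. At the end, $W_m<2$ outside $S$, and $|S|\le\sum_{m\in S}\sum_{g\ni m}1/d_g\le N$. ∎

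**Proof of Lemma 3.** (a) Suppose the loss exceeds $x$. Then either a fixed best arm is underestimated by at least $x/2$, or all $k'$ retained arms are overestimated by at least $x/2$. Each individual deviation has probability at most $e^{-Tx^2/8}$. Apply Markov's inequality to the number of overestimated arms.

(b) If round $j$ takes place, it starts with $\lceil k/2^{j-1}\rceil\le4k/2^j$ arms. So we may take $C_0=4\sum_jj^52^{-j}$. Put $q=e^{-sx^2/32}$. By (a), the loss in round $j$ exceeds $x/(2j^2)$ with conditional probability at most $3q^j$. Since $\sum_j1/(2j^2)<1$, the total loss is at least $x$ with probability at most $\min\{1,3q/(1-q)\}\le4q$. ∎

For the last two proofs, given $u\ge0$, put $T=\lfloor n_0u^2\rfloor$ and $v=\sqrt{T/n_0}\le u$. Then $\{u_g\le u\}=\{T_g\le T\}$. For the first $T$ rewards of an arm, the likelihood ratio of mean $\varepsilon$ to mean $0$ is
$$\Lambda=e^{2vZ-v^2},$$
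where $Z$ is their sum divided by $\sqrt{2T}$. The law of $Z$ is $\mathcal N(0,1/2)$ under mean $0$ and $\mathcal N(v,1/2)$ under mean $\varepsilon$. If $T=0$, let $Z$ be an auxiliary $\mathcal N(0,1/2)$ variable.

**Proof of Lemma 11.** Take $u=x+y$ and $A=\{T_g\le T\}$. Let $\Lambda_m$ be the likelihood ratio of arm $(m,g)$, and let $I_m$ indicate that all means of bandit $m$ are zero. Put
$$h=e^{2vx-v^2},\qquad Y_m=I_m\min(\Lambda_m,h).$$
A change of measure gives
$$Q_{mg}(A,\ J_m\ne g)=p^{-1}\mathbb E_Q\big[I_m\Lambda_m\mathbf 1_A\mathbf 1\{J_m\ne g\}\big].$$
Summing over $m\in D$ and using $p\le1$, we obtain
$$d\,\delta_g\ge\mathbb E_Q\Big[\mathbf 1_A\sum_{m\in D:\,J_m\ne g}Y_m\Big].\tag{5}$$
Under $Q$, the $Y_m$ are independent and take values in $[0,h]$. Their common mean is
$$\beta=p\,\big(G(v-x)+hG(x)\big)\ge\tfrac12\big(G(y)+hG(x)\big).$$
Each has variance at most $h\beta$, so Chebyshev's inequality gives $Q(\sum_{m\in D}Y_m<d\beta/2)\le4h/(d\beta)$. Let $V$ count the $m\in D$ with $J_m=g$. Markov's inequality gives $Q(hV>d\beta/4)\le4hw_g/(d\beta)$.

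Outside these two events, the sum in (5) is at least $\sum_{m\in D}Y_m-hV\ge d\beta/4$. Hence
$$Q(A)\le\frac{4\delta_g}\beta+\frac{4h(1+w_g)}{d\beta}\le\frac{8\delta_g}{G(y)}+\frac{8(1+w_g)}{d\,G(x)}.\qquad∎$$

**Proof of Lemma 12.** Take $u=y$ and any $m\in g$. The event $E=\{T_g\le T,\ J_m\ne g\}$ has probability at most $\delta$ when $\mu_{mg}$ is raised to $\varepsilon$. Suppose $P_0(E)\ge G(a)=P_0(Z\le-a)$. By the Neyman–Pearson lemma, the probability of $E$ after raising the mean is then at least that of $\{Z\le-a\}$, which is $G(a+v)\ge G(a+y)>\delta$. This is a contradiction, so $P_0(E)<G(a)$.

Bandit $m$ has another arm, so recommending $g$ is an error when $\mu_{mg}$ is lowered to $-\varepsilon$. The symmetric argument gives $P_0(T_g\le T,\ J_m=g)<G(a)$. Adding the two bounds proves the lemma. ∎
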